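# Impatient Explorer: a nearly horizon-free exploration strategy for time-inhomogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization is well understood once the agent has a restart distribution with wide coverage. When the dynamics are stochastic and change with time, the known ways of building such a distribution from a fixed initial state need a number of episodes at least proportional to the horizon $H$. In the worst case this is unavoidable. We show that the cost is governed by a different quantity, the *tour number* $\mathfrak t$. Up to a logarithm, this is the number of episodes that an agent who already knows the MDP needs in order to see every transition once.

With $S$ states per step, a greedy form of curiosity learns an unknown MDP in $(\mathfrak t\log H)^{O(S)}$ episodes and returns a restart model with mismatch at most $2\mathfrak t$. The exponent $S$ can be replaced by a structural parameter, which equals one whenever the transition graph of each step is connected. After $\mathrm{poly}(\mathfrak t)\,\epsilon^{-2}\log H$ further episodes, the agent can compute an $\epsilon$-optimal policy for every reward function. Thus a model with order $H$ unrelated parameters can be learned from polylogarithmically many trajectories. A lower bound shows that neither the exploitative factor nor the coverage of state-action pairs can take the place of $\mathfrak t$.

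## 1 Introduction

Convergence theorems for policy gradient methods usually ask for a restart distribution that covers the states visited by good policies [KL02, AKLM21]. If every episode begins in the same state, the agent has to simulate this distribution by itself. Curious Explorer, by Miani, Parton and Romito [MPR21], does so by rewarding visits to poorly visited states. PC-PG [AHKS20] follows a related plan.

Two questions are left open in [MPR21]. One is to bound the mismatch coefficient of the resulting restart model. The other comes from the suggestion that the cost of discovering an MDP is an intrinsic quantity, determined by the geometry of its transition graph. The *exploitative factor* is proposed there for this role.

The second question is sharpest for long and narrow problems. Consider an MDP with a few states per step, a very long horizon $H$, and transition probabilities that are unrelated from one step to the next. Its exploitative factor is bounded. Still, the available guarantees charge at least one episode for each of its $H$ layers, and minimax lower bounds say that some instances require this [DMKV21]. For this reason the theory of horizon-free learning, begun in [JA18, WDYK20], has been developed for time-homogeneous dynamics.

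Each episode, however, yields a sample from every layer. An agent who knows the MDP can often use this to see all of it in very few episodes. We ask whether an agent who does not know the MDP can do nearly as well. There are two obstacles. Trying an unknown action may ruin the rest of the episode. Moreover, a few samples per state leave an estimation error in each of the $H$ layers, and these errors might add up.

## 2 Original contribution

We introduce the tour number $\mathfrak t$ and prove that it controls both obstacles in stochastic, time-inhomogeneous MDPs.

Theorem 1 concerns exploration. A strategy that always heads for the earliest poorly visited state, which we call *Impatient Explorer*, samples every state-action pair within $(\mathfrak t\log H)^{O(\mathfrak d)}$ episodes. Here $\mathfrak d\le S$ counts the nested time scales on which the transition graph falls apart. No agent, even one who knows the MDP, can see every transition in fewer than $\mathfrak t/2$ episodes. So for bounded $\mathfrak d$, and in particular for any fixed number of states, **exploring an unknown MDP is only polynomially harder than touring a known one**, up to powers of $\log H$. The output is a restart model with mismatch at most $2\mathfrak t$.

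Theorem 2 concerns improvement. Given such an output, $\mathrm{poly}(\mathfrak t)\,\epsilon^{-2}\log H$ episodes suffice to solve all reward functions at once. This bound does not involve $\mathfrak d$.

Theorem 3 shows that it is essential to count transitions. There are two-state MDPs in which random play visits every state-action pair with constant probability, and yet learning takes $\Omega(H)$ episodes.

The exploration rule is essentially that of R-MAX, and our contribution is its analysis. The key fact is that the total variation of a value function, summed over *all* transitions of the MDP, is at most $4\mathfrak t^2$ times its range. Estimation errors therefore do not accumulate. Value functions are also nearly constant on most connected stretches of the graph, so an exploratory action in one place seldom prevents exploration in another.

We do not obtain a bound polynomial in $S$ for all MDPs, see Section 6.

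## 3 Related Work

$\mathrm E^3$ [KS02] and R-MAX [BT02] divide the states into known and unknown ones and plan towards the latter. Curious Explorer [MPR21] discards the extrinsic reward while doing so. Impatient Explorer (hereafter, IE) plans as R-MAX does when the extrinsic reward is zero. The classical analysis credits an episode with one visit to an unknown state, and it calls a state known after $\mathrm{poly}(H)$ visits. We show that episodes make progress in all parts of the horizon simultaneously, and that $\mathrm{poly}(\mathfrak t)\log H$ visits are enough.

Horizon-free learning was asked for by Jiang and Agarwal [JA18]. Wang et al. [WDYK20] obtained a polylogarithmic dependence on $H$. Li, Wang and Yang [LWY21] removed $H$ altogether, at a price exponential in $S$, and polynomial bounds followed [ZJD22, ZZFD26]. These results use the fact that all steps share one transition kernel. IE has no such sharing available.

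For time-inhomogeneous MDPs with total reward in $[0,1]$, any algorithm needs $\Omega(SAH/\epsilon^2)$ episodes in the worst case [DMKV21]. See [ZCLD24] for minimax upper bounds and [RC26] for reward-free ones. A factor $H$ also remains in offline learning from a policy that covers all state-action pairs [YBW21]. Our bounds are instance dependent and do not contradict these.

Active coverage is the closest work. Tirinzoni, Al-Marjani and Kaufmann [TAK22] measured exploration in deterministic MDPs by a minimum flow. In [ATK23] they extended it to stochastic MDPs as $\varphi=\min_\pi\max_{s,a}1/d^\pi(s,a)$. Their algorithm CovGame pays a learning cost $\tilde O(\varphi S^2AH^2)$. The tour number is their quantity with transitions in place of pairs. If all positive transition probabilities are at least $p$, then $\mathfrak t\le\varphi/p$. For bounded $\mathfrak d$, IE therefore replaces the polynomial in $H$ by a polynomial in $\varphi$, $1/p$ and $\log H$.

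Comparing an explorer with an agent who owns the map goes back to Deng and Papadimitriou [DP99], for deterministic graphs. On a deterministic layered graph, the rule of IE amounts to First-Fit chain partitioning [BKKMS18]. The arguments used there rely on reachability being transitive, which fails for reachability with good probability.

Our variation bound is a version, for supermartingales, of the weight lemma that Braverman, Rao, Raz and Yehudayoff [BRRY14] proved for branching programs. The use of pairwise distances as a potential is theirs. That repeated connectivity forces agreement, when all states keep positive mass, is familiar from products of stochastic matrices [TN14]. Lemma 3 is a controlled version of this principle.

## 4 Background

An MDP $\mathcal M$ with horizon $H\ge2$ has a finite state space $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_H$ divided into layers, with $\mathcal S_0=\{s_0\}$. We write $h(s)$ for the layer of $s$. There are $A$ actions, and $\mathcal P(\cdot\mid s,a)$ is a distribution on the next layer. Only states reachable from $s_0$ are included, and the agent need not know them in advance. We put $S=\max_h|\mathcal S_h|$ and $\mathcal PV(s,a)=\sum_{s'}\mathcal P(s'\mid s,a)V(s')$.

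Every episode starts from $s_0$. A *reward function* is a map $r(s,a)\ge0$ whose sum along every possible trajectory is at most one. Policies are Markov and may be randomized.

A *transition* is a triple $e=(s,a,s')$ with $\mathcal P(s'\mid s,a)>0$. We denote by $d^\pi(s)$, $d^\pi(s,a)$ and $d^\pi(e)$ the probabilities that an episode played with $\pi$ contains $s$, $(s,a)$ and $e$. The exploitative factor of [MPR21] becomes here
$$\frac1{H+1}\sum_s\max_\pi d^\pi(s)\le S.$$
It is a layer average of what was later called coverability [XFBJK23].

**Definition 1.** A policy $\pi$ is a *$k$-tour* if $d^\pi(e)\ge1/k$ for every transition $e$. The *tour number* $\mathfrak t$ is the least $k$ for which a $k$-tour exists.

If a $k$-tour exists, then at most $k$ transitions leave each layer. Hence $S,A\le k$. Also, every positive transition probability is at least $1/k$.

Repeating a best tour $\lceil\mathfrak t\ln(2\mathfrak tH)\rceil$ times shows all transitions with probability at least $1/2$. Conversely, suppose that some agent achieves this in $N$ episodes. Its average visitation probabilities are those of a Markov policy, and that policy is a $2N$-tour. Thus $N\ge\mathfrak t/2$. For example, a combination lock of length $D$ has tour number of order $D$, while random play needs exponentially many episodes to open it.

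For layers $u\le v$, consider the undirected graph on $\mathcal S_u\cup\dots\cup\mathcal S_v$ whose edges are the transitions. A connected component $C$ of this graph is a *piece* over $[u,v]$. A piece meets every layer of its interval. During that interval, a trajectory is either always inside the piece or always outside it. The whole MDP is a piece. We write $C[u',v']$ for the part of $C$ in layers $u',\dots,v'$.

**Definition 2.** Let $C$ be a piece over $[u,v]$ with $u<v$. Put $t_0=u$. As long as one exists, let $t_{i+1}$ be the first layer in $(t_i,v]$ for which $C[t_i,t_{i+1}]$ is connected. Let $t_m$ be the last layer so defined. The *slabs* of $C$ are
$$C_i=C[t_i,t_{i+1}-1]\quad(i<m),\qquad C_m=C[t_m,v].$$
Their connected components are pieces, called the *children* of $C$. A single state has *depth* zero. The depth of any other piece is one plus the largest depth of a child. The depth of the whole MDP is denoted by $\mathfrak d$.

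**Remark 1.** A slab with more than one layer is disconnected, so each of its components misses a state of $C$ in every layer. By induction, $\mathfrak d\le S$. The depth is often much smaller. If the graph between any two consecutive layers is connected, as is typical under local noise, then $\mathfrak d=1$ for every $S$. If this holds after removing one absorbing failure state, then $\mathfrak d\le2$.

## 5 Results

All proofs are in Appendix A.

### 5.1 The exploration phase

IE minimizes the expected time until it next meets a poorly visited state. It takes a sample there and continues with the same rule.

> **Algorithm 1: Impatient Explorer**
>
> **Input:** an integer $k\ge\max\{\mathfrak t,2\}$ and $\delta\in(0,1)$.
>
> Set $n=\lceil2^{18}k^6\ln(4kH/\delta)\rceil$.
>
> **Repeat:**
> 1. Let $\mathcal K$ be the set of *poorly visited* states. These are the states outside $\mathcal S_H$ with fewer than $An$ visits, including those never seen.
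> 2. For the other states outside $\mathcal S_H$, let $\hat{\mathcal P}(\cdot\mid s,a)$ be the empirical law of the first $n$ outcomes of $(s,a)$.
> 3. Compute backwards
> $$W(s)=\begin{cases}h(s)&\text{if } s\in\mathcal K\cup\mathcal S_H,\\ \min_a\hat{\mathcal P}W(s,a)&\text{otherwise.}\end{cases}\tag{1}$$
> 4. Play one episode. In $\mathcal K$, take a least tried action. Elsewhere, take an action attaining the minimum in (1).
>
> **Until** no state seen so far is poorly visited.
>
> **Return** a policy $\hat\pi$ that maximizes the smallest visitation probability of a transition in the empirical MDP.

The last step is a linear program in the visitation probabilities.

**Theorem 1.** *Let $\mathcal M$ have tour number $\mathfrak t\le k$ and depth $\mathfrak d$. With probability at least $1-\delta$, Algorithm 1 stops after at most*
$$8kAn\,\bigl(2^{17}Sk^4\lceil\log_2H\rceil\bigr)^{\mathfrak d}$$
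*episodes, has tried every state-action pair at least $n$ times, and returns a $2\mathfrak t$-tour of $\mathcal M$.*

To obtain a restart model $\mu$, run $\hat\pi$ and stop at a uniformly random layer. The mismatch of $\mu$ against any policy $\pi$ is
$$\max_s\frac{d^\pi(s)}{d^{\hat\pi}(s)}\le2\mathfrak t.$$

The idea of the proof is as follows. Suppose that a poorly visited state $x$ lies well inside a piece. We show that every episode crossing the piece has probability $\Omega(1/k)$ of meeting a poorly visited state within $O(k^3\log H)$ slabs of $x$, whatever it did earlier. Those slabs consist of pieces of smaller depth, which can absorb only a limited number of episodes. The same episodes serve all choices of $x$, so the length of the piece does not enter the count.

### 5.2 The improvement phase

**Theorem 2.** *Let $\pi$ be a $k$-tour and let $\epsilon,\delta\in(0,1)$. From*
$$O\bigl(k^5(k^2+\epsilon^{-2})\log(kH/\delta)\bigr)$$
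*episodes of $\pi$ one obtains an empirical MDP with the following property, with probability at least $1-\delta$. For every reward function, a policy that is optimal in the empirical MDP from every state is $\epsilon$-optimal in $\mathcal M$ from every state.*

Apply this to the output of Algorithm 1. From a fixed initial state, and with no prior coverage, all reward functions are then solved with
$$\bigl(k\log_2(H/\delta)\bigr)^{O(\mathfrak d)}+O\bigl(k^5\epsilon^{-2}\log(kH/\delta)\bigr)$$
episodes.

### 5.3 Why transitions must be counted

**Theorem 3.** *Let $2\le m\le H-2$. There is a family of MDPs with $S=A=2$, a common known reward function and $\mathfrak t\le8m$, such that:*

1. *the uniform policy visits every state-action pair with probability at least $1/8$;*
2. *every algorithm that uses at most $m/4$ episodes has expected suboptimality at least $1/8$ on some member of the family.*

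In this family the exploitative factor, the minimum flow $\varphi$ and the depth are all bounded. The cost of learning still grows linearly in $m$, and it is $\Omega(H)$ for $m=H-2$.

## 6 Limitations and future work

Theorem 1 is exponential in the depth. It is polynomial for a fixed number of states, and for any number of states when the depth is bounded. We have not proved a bound $\mathrm{poly}(\mathfrak t,\log H)$ for all stochastic MDPs, and we know of no lower bound that excludes one. The loss occurs where the proof adds up the costs of neighbouring children, although one episode may serve several of them.

The algorithm needs an upper bound on $\mathfrak t$. Rare transitions make $\mathfrak t$ large even when they are harmless. Theorem 3 shows that they cannot always be ignored, but a finer measure might weigh them by their effect on values.

We have not optimized the exponents or the constants, and we report no experiments. The reward function is given to the planner, so the cost of estimating noisy rewards is not covered.

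## Appendix A: Proofs of Theorems

Let $X$ be a union of pieces over one interval. For $V:X\to\mathbb R$, put
$$\operatorname{TV}_X(V)=\sum_{(s,a,s')}|V(s')-V(s)|,$$
where the sum runs over the transitions with both ends in $X$. If $X$ is connected, then $\max_XV-\min_XV\le\operatorname{TV}_X(V)$.

We begin with the variation bound.

**Lemma 1.** *Let $\pi$ be a $k$-tour and let $X$ be a union of pieces over $[u,v]$. Suppose that $V:X\to\mathbb R$ takes values in an interval of length $R$, and that*
$$V(s)\ge\sum_a\pi(a\mid s)\,\mathcal PV(s,a)\qquad\text{for all }s\in X\text{ with }h(s)<v.$$
*Then $\operatorname{TV}_X(V)\le4k^2R$.*

*Proof.* Assume $0\le V\le R$. Write $d=d^\pi$ and $X_h=X\cap\mathcal S_h$. Let $Y_s$ be the value of $V$ after one step of $\pi$ from $s$, and let $(Y'_s)$ be an independent copy of $(Y_s)$. Put
$$g(s)=V(s)-\mathbb EY_s\ge0,\qquad\sigma(s)=\mathbb E|Y_s-Y'_s|.$$

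No transition enters or leaves $X$ within the interval. So one step of $\pi$ carries the restriction of $d$ to $X_h$ onto its restriction to $X_{h+1}$. The sum of $d(s)g(s)$ therefore telescopes over the layers, and
$$\sum_sd(s)g(s)\le R.\tag{2}$$

Let
$$\Phi_h=\sum_{s,z\in X_h}d(s)d(z)\,|V(s)-V(z)|\in[0,R].$$
Then $\Phi_{h+1}=\sum_{s,z\in X_h}d(s)d(z)\,\mathbb E|Y_s-Y'_z|$. For $s=z$ the expectation is $\sigma(s)$. For $s\ne z$, by Jensen's inequality, it is at least $|V(s)-V(z)|-g(s)-g(z)$. Hence
$$\Phi_{h+1}\ge\Phi_h-2\sum_{s\in X_h}d(s)g(s)+\sum_{s\in X_h}d(s)^2\sigma(s).$$
Summing over $h$ and using (2) gives
$$\sum_sd(s)^2\sigma(s)\le3R.\tag{3}$$

Every transition and every state has visitation probability at least $1/k$. So the transitions leaving $s$ contribute to $\operatorname{TV}_X(V)$ at most
$$k\,d(s)\,\mathbb E|Y_s-V(s)|\le k\,d(s)\bigl(\sigma(s)+g(s)\bigr)\le k^2d(s)^2\sigma(s)+k\,d(s)g(s).$$
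By (2) and (3), the total is at most $3k^2R+kR\le4k^2R$. ∎

Call two MDPs $\mathcal M$ and $\hat{\mathcal M}$ *$\eta$-close* if they have the same transitions and corresponding transition probabilities differ by at most $\eta$. Hats denote quantities of $\hat{\mathcal M}$. The next lemma says that errors in different layers do not pile up.

**Lemma 2.** *Let $\mathcal M$ and $\hat{\mathcal M}$ be $\eta$-close.*

*(i) For $X$ as in Lemma 1 and any $V:X\to\mathbb R$,*
$$\sum_{s\in X,\ h(s)<v}\ \max_a\bigl|(\mathcal P-\hat{\mathcal P})V(s,a)\bigr|\le\eta\operatorname{TV}_X(V).$$

*(ii) If $\pi$ is a $k$-tour of $\mathcal M$, then $|\hat d^\pi(e)-d^\pi(e)|\le5k^2\eta$ for every transition $e$. In particular, if $\eta\le1/(10k^3)$, then $\pi$ is a $2k$-tour of $\hat{\mathcal M}$.*

*Proof.* For (i), write
$$(\mathcal P-\hat{\mathcal P})V(s,a)=\sum_{s'}(\mathcal P-\hat{\mathcal P})(s'\mid s,a)\,\bigl(V(s')-V(s)\bigr)$$
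and take absolute values.

For (ii), let $e=(x,a,x')$. On layers $0,\dots,h(x)$, let $V(s)$ be the probability that $\pi$ reaches $x$ from $s$ in $\mathcal M$. Lemma 1 gives $\operatorname{TV}(V)\le4k^2$. Telescoping $V$ along a trajectory of $\pi$ in $\hat{\mathcal M}$,
$$\hat d^\pi(x)-d^\pi(x)=\hat{\mathbb E}\sum_{h<h(x)}(\hat{\mathcal P}-\mathcal P)V(s_h,a_h).$$
By (i), this is at most $4k^2\eta$ in absolute value. The last step, from $x$ to $x'$, adds an error of at most $\eta$. ∎

Next we show that undirected connectivity, repeated often enough, gives access with good probability.

**Lemma 3.** *Suppose that an MDP has a $k$-tour. Let $C$ be a piece, and let $x\in C_i$ with $i\ge B\ge8k^3$. From every state of $C$ in layer $t_{i-B}$, some policy reaches $x$ with probability at least $1/(2k)$.*

*Proof.* Let $V(s)$ be the largest probability of reaching $x$ from $s$. Lemma 1 applies to $V$ on $C[t_{i-B},t_i]$ with $R=1$. This set consists of $B$ connected stretches $C[t_j,t_{j+1}]$, which share no transitions. On one of them, $V$ varies by at most $4k^2/B\le1/(2k)$.

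The tour reaches $x$ with probability at least $1/k$, and every trajectory that reaches $x$ passes through $C$. So some state in the first layer of that stretch has $V\ge1/k$. All states in that layer of the stretch then have $V\ge1/(2k)$. Every trajectory from layer $t_{i-B}$ of $C$ passes through one of them. ∎

For the main lemma and the proof of Theorem 1, set
$$B=512k^3,\qquad\eta=1/B,\qquad\ell=\lceil\log_2H\rceil,\qquad L=(\ell+1)B.$$

**Lemma 4.** *Let $\mathcal M$ have a $k$-tour and let $\hat{\mathcal M}$ be $\eta$-close to it. Let $\mathcal K\subseteq\mathcal S\setminus\mathcal S_H$, and define $W$ by (1). Consider an episode in which each state outside $\mathcal K$ is left by a minimizing action, with a fresh outcome drawn from $\mathcal P$. States in $\mathcal K$ may be left along arbitrary transitions.*

*(i) If $\mathcal K\ne\emptyset$, the episode visits $\mathcal K$ with probability at least $1/(4k)$.*

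*(ii) Let $C$ be a piece with slabs $C_0,\dots,C_m$. Suppose that $C_i$ meets $\mathcal K$, where $L\le i\le m-L$. Given any history ending in the first layer of $C$, the episode visits*
$$\mathcal K\cap(C_{i-L}\cup\dots\cup C_{i+L-1})$$
*with probability at least $1/(16k)$.*

*Proof.* In $\hat{\mathcal M}$, $W(s)$ is the least expected layer of the first visit to $\mathcal K\cup\mathcal S_H$, starting from $s$. We have $h(s)\le W(s)\le H$. We also have $W(s)\le\hat{\mathcal P}W(s,a)$ for every state outside $\mathcal S_H$ and every action, including the states in $\mathcal K$.

By Lemma 2, $\hat{\mathcal M}$ has a $2k$-tour. Applying Lemma 1 to $-W$ gives, for every union $X$ of pieces over one interval,
$$\operatorname{TV}_X(W)\le16k^2\bigl(\max_XW-\min_XW\bigr).\tag{4}$$

Suppose the episode is at a state $s$ in the first layer of $X$. Let $\tau$ be the first layer, from there on, at which it is in $\mathcal K$ or in the last layer of $X$. Before $\tau$ we have $W(s_h)=\hat{\mathcal P}W(s_h,a_h)$. Telescoping and using Lemma 2(i),
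$$\mathbb E\,W(s_\tau)\le W(s)+\eta\operatorname{TV}_X(W).\tag{5}$$

**Part (i).** Let $x$ be an earliest state of $\mathcal K$, and put $D=H-h(x)>0$. Then $H-D\le W\le H$ everywhere. The tour of $\hat{\mathcal M}$ reaches $x$ with probability at least $1/(2k)$, so $W(s_0)\le H-D/(2k)$.

Let $p$ be the probability of visiting $\mathcal K$. By (4) and (5) with $X=\mathcal S$,
$$H-pD\le H-\frac D{2k}+\frac D{32k}.$$
Hence $p\ge1/(4k)$.

**Part (ii).** Fix $x_0\in\mathcal K\cap C_i$. Slabs can have very different lengths, so we first choose an interval $[b,c]$ on which the relevant distances are comparable.

*Choice of $c$.* Let $F(t)$ be the maximum of $W$ over layer $t$ of $C$. Since $W\le\hat{\mathcal P}W$, the function $F$ is nondecreasing. The numbers
$$D_j=F(t_{i+jB})-h(x_0),\qquad j=1,\dots,\ell+1,$$
lie in $[1,H]$. So $D_{j+1}\le2D_j$ for some $j\le\ell$.

On $C[t_{i+jB},t_{i+(j+1)B}]$, the function $W$ lies between $h(x_0)$ and $h(x_0)+2D_j$. By (4), on one of the $B$ connected stretches of this set, $W$ varies by at most
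$$\frac{32k^2D_j}{B}=\frac{D_j}{16k}.$$
Let $c$ be the first layer of that stretch and put $M=F(c)$. Then $h(x_0)<c<t_{i+L}$ and $M-h(x_0)\ge D_j$. Therefore
$$W\ge M-\frac{M-h(x_0)}{16k}\qquad\text{on layer }c\text{ of }C.\tag{6}$$

*Choice of $b$.* Define $x_1,\dots,x_\ell$ recursively. If $x_q$ lies in the slab of index $i_q$, let $x_{q+1}$ be an earliest state of $\mathcal K\cap C$ in a layer at least $t_{i_q-B}$. Then $h(x_{q+1})\le h(x_q)$ and $i_{q+1}\ge i_q-B$, so all the indices used are at least $i-\ell B\ge0$.

The numbers $M-h(x_q)$ lie in $[1,H]$. So for some $q<\ell$,
$$M-h(x_{q+1})\le2\bigl(M-h(x_q)\bigr).$$
Put
$$x=x_q,\qquad b=t_{i_q-B},\qquad D=M-h(x).$$
Then $b\ge t_{i-L}$ and $D\ge M-h(x_0)$. From layer $b$ on, $C$ contains no state of $\mathcal K$ earlier than $x_{q+1}$. Consequently,
$$M-2D\le W\le M\qquad\text{on }C[b,c].\tag{7}$$

*Comparison.* Let $s$ be any state in layer $b$ of $C$. Lemma 3 applies to $\hat{\mathcal M}$ with $2k$ in place of $k$, since $B\ge8(2k)^3$. It gives a policy that reaches $x$ from $s$ with probability at least $1/(4k)$.

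Follow that policy up to layer $h(x)$, act arbitrarily until layer $c$, and act optimally afterwards. If $x$ is reached, the first visit to $\mathcal K\cup\mathcal S_H$ occurs by layer $M-D$. Otherwise its conditional expected layer is at most $M$. Hence
$$W(s)\le M-\frac D{4k}.\tag{8}$$

Now let the actual episode be at $s$, and let $p$ be the conditional probability that it visits $\mathcal K$ in layers $b,\dots,c-1$. Take $X=C[b,c]$. By (6) and (7),
$$\mathbb E\,W(s_\tau)\ge M-2Dp-\frac D{16k}.$$
By (4), (5), (7) and (8),
$$\mathbb E\,W(s_\tau)\le M-\frac D{4k}+32k^2\eta D=M-\frac D{4k}+\frac D{16k}.$$
Thus $p\ge1/(16k)$. Every episode through $C$ passes through some such $s$, and $C[b,c-1]$ lies in the stated slabs. ∎

### Proof of Theorem 1

*The empirical model.* Draw in advance the first $n$ outcomes of every state-action pair. This table defines an MDP $\hat{\mathcal M}$. Since a least tried action is taken in $\mathcal K$, the first $An$ visits to a state consume exactly its entries in the table. Later visits use fresh outcomes. The probabilities used in (1) are always those of $\hat{\mathcal M}$.

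There are at most $kH$ transitions, each with transition probability at least $1/k>\eta$. By Hoeffding's inequality, $\hat{\mathcal M}$ is $\eta$-close to $\mathcal M$ except with probability
$$2kHe^{-2n\eta^2}\le\delta/2.$$
Condition on a table with this property. Lemma 4 then applies to every episode.

We use the following standard form of the Chernoff bound. Suppose that successive trials each succeed with conditional probability at least $\theta$. Then
$$\mathbb P\bigl(\text{there are at least }T\text{ trials, and at most }\theta T/2\text{ of the first }T\text{ succeed}\bigr)\le e^{-\theta T/8}.\tag{9}$$

*Counting episodes.* Say that an episode *works* in a set if it visits a state of that set that is poorly visited at the time. Consider the hierarchy formed by the whole MDP, its children, their children, and so on. Put
$$N_j=An\,(2^{17}Sk^4\ell)^j,\qquad Q_j=2LS\,N_{j-1}.$$

Take a piece $C$ of depth $j\ge1$ in the hierarchy, and an index $i$ with $L\le i\le m-L$. A *trial* for $(C,i)$ is an episode that passes through $C$ and starts while $C_i$ meets $\mathcal K$. The trial *succeeds* if it works in $C_{i-L}\cup\dots\cup C_{i+L-1}$.

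Whether an episode is a trial is decided by the first layer of $C$. So Lemma 4(ii) gives a conditional success probability of at least $1/(16k)$. We discard the event in (9) with $T=32kQ_j$, which has probability at most $e^{-Q_j/4}$.

Likewise, regard every episode before stopping as a trial, which succeeds if it works anywhere. By Lemma 4(i) we may take $\theta=1/(4k)$. We discard the event in (9) with $T=8kN_{\mathfrak d}$, which has probability at most $e^{-N_{\mathfrak d}/4}$.

Each state lies in at most $\mathfrak d$ slabs of the hierarchy. So we have discarded at most $\mathfrak dS(H+1)+1\le3k^2H$ events, each of probability at most $e^{-n/4}$. Their total probability is at most $\delta/2$.

We claim that, outside these events, at most $N_j$ episodes ever work in a piece of depth $j$ in the hierarchy. For a single state the count is at most $An=N_0$. Let $C$ have depth $j\ge1$, and assume the claim for smaller depths. A slab contains at most $S$ children. Hence at most $Q_j$ episodes work in any given union of $2L$ slabs.

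For $L\le i\le m-L$, the pair $(C,i)$ therefore has at most $Q_j$ successes, and so fewer than $32kQ_j$ trials. Since $\mathcal K$ only shrinks, these trials form an initial segment of the episodes passing through $C$. Every episode that works in $C_i$ is such a trial. Thus every episode that works in *any* of these slabs is among the first $32kQ_j$ episodes through $C$.

At most $2L$ slabs remain, and they account for at most $Q_j$ further episodes. Using $L\le1024k^3\ell$, the total is at most
$$(32k+1)Q_j\le66kLS\,N_{j-1}\le N_j.$$
This proves the claim.

In particular, at most $N_{\mathfrak d}$ episodes work at all. So the algorithm stops within $8kN_{\mathfrak d}$ episodes.

*The output.* At stopping time, every state seen outside $\mathcal S_H$ has consumed its table entries. These entries contain all its successors, because $\hat{\mathcal M}$ and $\mathcal M$ have the same transitions. By induction on the layer, every state has been seen. Hence every pair has been tried at least $n$ times, and the empirical MDP is $\hat{\mathcal M}$.

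Apply Lemma 2(ii) to a best tour of $\mathcal M$. By the choice of $\hat\pi$,
$$\min_e\hat d^{\hat\pi}(e)\ge\frac1{\mathfrak t}-5k^2\eta\ge\frac1{2k}.$$
Apply it again to $\hat\pi$, with the two MDPs exchanged and $2k$ in place of $k$. This gives
$$\min_ed^{\hat\pi}(e)\ge\frac1{\mathfrak t}-25k^2\eta\ge\frac1{2\mathfrak t}.\qquad∎$$

### Proof of Theorem 2

Put
$$\eta'=\min\Bigl\{\frac{\epsilon}{20k^2},\frac1{10k^3}\Bigr\},\qquad n'=\bigl\lceil(\eta')^{-2}\ln(4kH/\delta)\bigr\rceil,$$
and play $\lceil2kn'\rceil$ episodes of $\pi$. By (9), all pairs are visited at least $n'$ times, except with probability $kHe^{-n'/4}\le\delta/2$.

Form $\hat{\mathcal M}$ from the first $n'$ outcomes of each pair, drawn in advance as above. By Hoeffding's inequality it is $\eta'$-close to $\mathcal M$, except with probability $\delta/2$. By Lemma 2 it then has a $2k$-tour. None of these events involves the reward.

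Fix any reward function. Let $V^*$ and $\hat V^*$ be the optimal value functions of the two MDPs, attained by policies $\pi^*$ and $\hat\pi^*$. Both functions take values in $[0,1]$, because the two MDPs have the same possible trajectories and all states are reachable. Since rewards are nonnegative, $V^*\ge\mathcal PV^*$ and $\hat V^*\ge\hat{\mathcal P}\hat V^*$ for every action. Lemma 1 gives
$$\operatorname{TV}_{\mathcal S}(V^*)\le4k^2,\qquad\operatorname{TV}_{\mathcal S}(\hat V^*)\le16k^2.$$

Telescoping the Bellman equations from any state $s$ and using Lemma 2(i),
$$V^*(s)-\hat V^{\pi^*}(s)=\hat{\mathbb E}^{\pi^*}_s\sum_h(\mathcal P-\hat{\mathcal P})V^*(s_h,a_h)\le4k^2\eta',$$
$$\hat V^*(s)-V^{\hat\pi^*}(s)=\mathbb E^{\hat\pi^*}_s\sum_h(\hat{\mathcal P}-\mathcal P)\hat V^*(s_h,a_h)\le16k^2\eta'.$$
Since $\hat V^{\pi^*}\le\hat V^*$, we conclude that $V^*(s)-V^{\hat\pi^*}(s)\le20k^2\eta'\le\epsilon$. ∎

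### Proof of Theorem 3

Each layer $h\ge1$ has a live state and a dead state. From $s_0$, both actions lead to either of them with probability $1/2$. Dead states lead to dead states.

The family is indexed by $z\in\{0,1\}^m$. At the live state of layer $h\le m$, action $z_h$ keeps the agent alive, while the other action leads to the dead state with probability $1/m$. In later layers both actions keep the agent alive. The reward is one at the live state of layer $H-1$, and zero elsewhere. The optimal value is $1/2$.

Under the uniform policy, each dead state has probability at least $1/2$. Each live state has probability at least
$$\tfrac12\bigl(1-\tfrac1{2m}\bigr)^m\ge\tfrac14.$$
So each pair has probability at least $1/8$, and each transition at least $1/(8m)$.

Draw $z$ uniformly, and run any algorithm for at most $m/4$ episodes. The likelihood of the transcript factors over the layers, so the bits $z_h$ are independent given the transcript. An episode dies at most once. Hence at least $3m/4$ of the layers $1,\dots,m$ show no death.

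In such a layer, both values of $z_h$ have likelihood between $(1-1/m)^{m/4}\ge3/4$ and one. Each therefore has posterior probability at least $3/7$.

The value of a policy depends only on its actions along the live states. For any fixed sequence of such actions, and hence for any policy, the posterior expected value is at most
$$\frac12\Bigl(1-\frac3{7m}\Bigr)^{3m/4}\le\frac12e^{-9/28}<\frac38.$$
The expected suboptimality exceeds $1/8$ on average over $z$, and so for some $z$. ∎

## References

- [AHKS20] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. arXiv:2007.08459.
- [AKLM21] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- [ATK23] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023. arXiv:2306.13601.
- [BKKMS18] B. Bosek, H. Kierstead, T. Krawczyk, G. Matecki, M. Smith. An easy subexponential bound for online chain partitioning. arXiv:1410.3247.
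- [BRRY14] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- [BT02] R. Brafman, M. Tennenholtz. R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- [DMKV21] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- [DP99] X. Deng, C. Papadimitriou. Exploring an unknown graph. *J. Graph Theory*, 1999.
- [JA18] N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- [KL02] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- [LWY21] Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
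- [MPR21] M. Miani, M. Parton, M. Romito. Curious Explorer: a provable exploration strategy in Policy Learning. arXiv:2106.15503.
- [RC26] O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- [TAK22] A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*, 2022.
- [TN14] B. Touri, A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automat. Control*, 2014.
- [WDYK20] R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527.
- [XFBJK23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157.
- [YBW21] M. Yin, Y. Bai, Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*, 2021.
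- [ZCLD24] Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- [ZJD22] Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.
- [ZZFD26] R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
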